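\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{pgfplots}
\usepackage{subcaption}
\pgfplotsset{compat=1.18}
\biboptions{authoryear,round}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\begin{frontmatter}

\title{When Naming Targets Deters Fraud:\\ Aim and the Limits of Trust Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deceptive sellers can exploit trust only if they can locate it. We extend the trust-arbitrage model of Yin and Wen to many markets and to sellers who aim with imperfect, possibly overlapping lists. Verification is perfect and fabrication costs are uniform. At a given verification cost, aim obeys a conservation law: the area under the curve relating entry to its cost is the same for all targeting data. We characterize every attainable curve and every attainable pair of entry and receiver loss. When markets' capacities to absorb fraud change proportionally, as in the original two-market model, we also characterize every path that improving aim can generate. With or without proportionality, one policy minimizes entry at every state in a finite sequence of rising AI capabilities, and it does so by giving sellers progressively \emph{more} data. If targeting frictions have a convex CDF, a policy of the same form minimizes receivers' loss.
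\end{abstract}

\end{frontmatter}

\section{Introduction}

A trusting market attracts fraud only if deceptive sellers can find it. In \citet{yinwen2026}, mobile sellers enter a high-quality market that has not yet started to verify, until their own inflow provokes checking. AI makes this \emph{trust arbitrage} cheaper. It cannot make it more accurate, because sellers already know which market is which. Actual sellers work from leaked records, ratings, and model scores, which mix trusting markets with vigilant ones. We call the accuracy of these data \emph{aim} and ask: what can aim do to fraud, and should a regulator always try to limit it?

We keep the original verification game and let sellers choose among lists of markets. An \emph{entry curve} records how many sellers enter at each level of entry cost. At a given verification cost, its area is the same for all targeting data. Better aim can therefore raise entry when fraud is expensive only by lowering it when fraud is cheap. The attainable curves are exactly the step functions that are mean-preserving contractions of the curve without data. We also identify all attainable pairs of entry and receiver loss. When capacities to absorb fraud change proportionally across markets, as they do in the original model, we identify all paths of these pairs under improving aim.

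These limits have a policy implication. Naming some trusting markets draws sellers to them and triggers checks, while leaving a remainder too poor to attack. Data cannot be recalled once released, so one might expect today's best disclosure to be regretted tomorrow. We show that it is not. As AI lowers costs, entry is minimized by successively finer disclosures, for any finite set of priors and without proportionality. An analogous result holds for receivers' loss if targeting frictions have a convex CDF. At one state in Yin and Wen's numerical example, naming 41\% of the trusting markets lowers the loss by 59\% relative to naming all of them or none.

Our contribution is to determine the effects of targeting data when vigilance responds to entry. \citet{herley2012} treats a scammer's targeting as classification of a fixed population of victims. Partial disclosure is known to help in enforcement \citep{lazear2006} and congestion \citep{das2017}, and the question of what all segmentations can achieve follows \citet{bbm2015}. Formally, entry into a segment is a quantile of capacity. \citet{yangzentefis2024} and \citet{kolotilin2024} characterize the distributions of a posterior quantile at one fixed level, and our entry bounds at a single cost are the means of their extreme distributions. We track only means, but we treat all levels jointly, overlapping lists, and nested sequences of data. \citet{doval2024} give general tests of whether a single agent's action frequencies can be explained by information. Our construction adapts the line-by-line method of \citet{chacon1976} and the ironing of \citet{kleiner2021}. The sufficiency part of Proposition~\ref{prop:curve} can also be obtained from the monotone martingale couplings of \citet{muller2001}.

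\section{Model}

There is an atomless unit mass of small markets, and $\E$ denotes an average across them. Each market is a copy of the benchmark in \citet{yinwen2026}. It has a unit mass of incumbent sellers, of whom a share $\pi$ are high types. The prior $\pi\in(0,1)$ takes finitely many values across markets.

Receivers gain $u>0$ from trading with a high type and lose $d>0$ with a low type. A seller earns $b>0$ from trade, which requires positive evidence. High types have such evidence for free, and low types can fabricate it at cost $f(a)$, where $a$ is AI capability. A receiver accepts, rejects, or verifies perfectly at cost $k(a)$.

A mass $M$ of mobile low types can enter at cost $c(a)+\varepsilon$. The friction $\varepsilon$ has a continuous CDF $G$, strictly increasing on its support $[0,\bar\varepsilon]$. We take $\bar\varepsilon\geq b$, so the pool is never exhausted. All three costs are positive, $f$ and $k$ are nonincreasing, and $c$ is strictly decreasing. We consider states at which
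\begin{equation}
 f(a)+c(a)<b,\qquad k(a)<\frac{ud}{u+d}. \label{eq:states}
\end{equation}
Both inequalities hold where trust arbitrage occurs in the original model. We omit $a$ when it is fixed.

The new element is aim. A \emph{list} is a set of markets with positive mass. An entrant picks a list, pays the entry cost, and lands in a uniformly drawn member. It then learns where it is and decides whether to fabricate, just as an incumbent does. Each market's inflow $e\geq0$ is publicly observed there.

A \emph{technology} $\A$ is a finite collection of lists. Its feasible inflows form the cone
\[
 C(\A)=\Big\{\sum_{A\in\A}z_A\mathbf 1_A:\ z_A\geq0\Big\}.
\]
Sellers can ignore their data, so we require $C(\A)$ to contain the constant inflows. Technology $\A'$ has \emph{better aim} than $\A$ if $C(\A')\supseteq C(\A)$. A \emph{segmentation} is a technology whose lists partition the markets, and refining it gives better aim. \emph{Blind} aim has a single list. \emph{Perfect} aim has one list for each prior and is the case that Yin and Wen study.

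Let $\tau=1-k/d$. A market's \emph{capacity} is the inflow it absorbs without checking:
\begin{equation}
 w=\max\{0,\pi/\tau-1\},\qquad W=\E w. \label{eq:capacity}
\end{equation}
The appendix shows that a low type earns $(b-f)r$ after landing, where
\begin{equation}
 r=1\ \text{ if } e<\pi/\tau-1,\qquad r=0\ \text{ if } e>\pi/\tau-1, \label{eq:rent}
\end{equation}
and any $r\in[0,1]$ is possible at equality. It also shows that entry lowers receivers' payoff, including verification costs, by $d\min\{e,w\}$. We study aggregate entry and aggregate loss in units of $d$:
\begin{equation}
 m=\E e,\qquad h=\E\min\{e,w\}. \label{eq:outcomes}
\end{equation}

If the best list offers an average rent $p$, entry is $S(p)=MG((b-f)p-c)$. Conversely, entry $m$ corresponds to the \emph{hurdle}
\begin{equation}
 P(m)=\frac{c+G^{-1}(m/M)}{b-f}. \label{eq:hurdle}
\end{equation}
The hurdle is the marginal entrant's cost relative to the gain from an unchecked claim. Write $m^*=S(1)$, so that $0<m^*<M$ and $P$ maps $[0,m^*]$ increasingly onto $[P(0),1]$. In equilibrium, $r$ satisfies \eqref{eq:rent}, entrants use only lists that maximize $\E[r\mid A]$, and $m=S(\max_A\E[r\mid A])$.

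\section{Aim and the conservation of entry}

One convex function summarizes a technology:
\begin{equation}
 V_\A(p)=\max_{e\in C(\A)}\E\big[\min\{e,w\}-pe\big],\qquad p\in[0,1]. \label{eq:V}
\end{equation}
This is the value of a finite linear program, so it is piecewise linear.

\begin{proposition}[Equilibrium]\label{prop:eq}
Every technology has an equilibrium. All its equilibria have the same outcome $(m,h)$. It is the unique pair with $m\in[0,m^*]$ such that
\begin{equation}
 h-qm\leq V_\A(q)\ \text{ for all } q\in[0,1],\ \text{ with equality at } q=P(m). \label{eq:support}
\end{equation}
\end{proposition}

Equilibrium thus lies where the supply curve $S$ meets the \emph{entry curve} $D_\A=-V_\A'$, with its jumps filled in. We identify curves that differ at finitely many points.

Under blind aim, sellers enter until only a fraction $p$ of markets still accept unchecked claims. The blind curve $D_0$ therefore lists capacities in decreasing order, and $V_0(p)=\int_p^1D_0$. Under perfect aim, sellers fill every market exactly, so the curve is constant at $W$. This gives $m=h=\min\{m^*,W\}$, the entry path of the original model.

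\begin{proposition}[Conservation of entry]\label{prop:curve}
Fix $k$. A function $D$ is the entry curve of some technology if and only if it is nonincreasing, has finitely many steps, and satisfies
\begin{equation}
 \int_0^1D=W,\qquad \int_p^1D\geq\int_p^1D_0\ \text{ for all } p\in[0,1]. \label{eq:major}
\end{equation}
Every such curve is generated by a segmentation. If better aim changes the curve, it raises entry at the highest hurdles at which the curve changes and lowers entry at the lowest.
\end{proposition}

The area is fixed because aim does not change how much fraud receivers tolerate. When entry is expensive, data let sellers reach trusting markets that blind search could not profitably find. When entry is cheap, poor aim sustains more entrants, because those who land in vigilant markets use up no capacity and provoke no checks in trusting ones. Integrated over hurdles, the two effects cancel exactly.

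\section{Limits of trust arbitrage}

We next find all outcomes that aim can produce, first at one capability state and then along a sequence of states.

\begin{proposition}[Attainable outcomes]\label{prop:region}
A pair $(m,h)$ is the equilibrium outcome of some technology if and only if $m\in[0,m^*]$ and
\begin{equation}
 V_0(P(m))+P(m)\,m\ \leq\ h\ \leq\ \min\{m,W\}. \label{eq:region}
\end{equation}
Every such pair is generated by a segmentation.
\end{proposition}

Define the average capacities of the markets below and above rank $p$:
\begin{equation}
 R^-(p)=\frac1{1-p}\int_p^1D_0,\qquad R^+(p)=\frac1p\int_0^pD_0. \label{eq:R}
\end{equation}
Both are nonincreasing. By \eqref{eq:region}, entry $m$ with $P(m)<1$ is attainable exactly when $R^-(P(m))\leq m\leq R^+(P(m))$. Figure~\ref{fig:main} shows these bounds and the attainable region.

Perfect aim maximizes the loss, but it need not maximize entry. A list that adds some vigilant markets to the trusting ones can attract more sellers than either blind or perfect aim.\footnote{\label{fn:example}Take Yin and Wen's example: $u=d=b=1$, equal masses of markets with priors $0.6$ and $0.8$, $f=2\exp(-a)$, $k=c=\exp(-a)$, and $G$ uniform on $[0,1]$. Our normalization of mass makes $M=1/2$. At $a=\log4$, $W=1/30$ and $P(m)=1/2+4m$. Entry is $0$ under blind aim and $W$ under perfect aim. Its maximum solves $mP(m)=W$ and is about $1.44W$. At $a=\log(100/21)$, $W=1/158$ and $P(m)=(0.21+2m)/0.58$. Blind aim gives $(m,h)=(2W,W)$ and perfect aim gives $(W,W)$. The minimum of both coordinates solves $m=W(1-2P(m))/(1-P(m))$ and is about $0.41W$.} A fall in the number of fraud attempts may therefore leave receivers no better off.

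\begin{figure}[!t]
\centering
\begin{subfigure}[t]{0.48\textwidth}
\centering
\begin{tikzpicture}
\begin{axis}[width=\linewidth,height=4.8cm,xmin=0,xmax=1.03,ymin=0,ymax=2.35,
 axis lines=left,xlabel={Hurdle $p$},ylabel={Entry $m/W$},
 xtick={0,0.5,1},ytick={1,2},
 tick label style={font=\scriptsize},label style={font=\small},clip=false]
\addplot[black,very thick] coordinates {(0,2) (0.5,2) (0.5,0) (1,0)};
\addplot[black,very thick,dashed] coordinates {(0,1) (1,1)};
\addplot[gray,thick,domain=0.5:1,samples=50] {1/x};
\addplot[gray,thick,domain=0:0.5,samples=50] {(1-2*x)/(1-x)};
\node[font=\scriptsize] at (axis cs:0.25,2.17) {blind};
\node[font=\scriptsize] at (axis cs:0.76,0.80) {perfect};
\node[font=\scriptsize] at (axis cs:0.80,1.58) {$R^+$};
\node[font=\scriptsize] at (axis cs:0.20,0.45) {$R^-$};
\end{axis}
\end{tikzpicture}
\caption{Entry curves}
\end{subfigure}
\hfill
\begin{subfigure}[t]{0.48\textwidth}
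\centering
\begin{tikzpicture}
\begin{axis}[width=\linewidth,height=4.8cm,xmin=0,xmax=2.25,ymin=0,ymax=1.25,
 axis lines=left,xlabel={Entry $m/W$},ylabel={Loss $h/W$},
 xtick={0.41,1,2},ytick={0.41,1},
 tick label style={font=\scriptsize},label style={font=\small},clip=false]
\addplot[black,very thick] coordinates {(0.41,0.41) (1,1) (2,1)};
\addplot[black,very thick,domain=0.41:2,samples=50] {1+(x-2)*(0.21+x/79)/0.58};
\addplot[only marks,black,mark=*,mark size=1.6pt] coordinates {(0.41,0.41) (1,1) (2,1)};
\node[font=\scriptsize] at (axis cs:1,1.12) {perfect};
\node[font=\scriptsize] at (axis cs:2,1.12) {blind};
\node[font=\scriptsize] at (axis cs:0.85,0.27) {partial disclosure};
\end{axis}
\end{tikzpicture}
\caption{Attainable outcomes}
\end{subfigure}
\caption{\textbf{Aim, entry, and loss.} Half of the markets have zero capacity and half have capacity $2W$. In Panel A, every entry curve has the same area and lies between $R^-$ and $R^+$. Panel B shows the region \eqref{eq:region} at the second state in footnote~\ref{fn:example}.}
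\label{fig:main}
\end{figure}

Now consider states $a_1<\dots<a_T$, and use a subscript $t$ for values at $a_t$. Aim is \emph{improving} if $C(\A_1)\subseteq\dots\subseteq C(\A_T)$. Capacities are \emph{proportional} if $w_t=\lambda_tw_1$ in every market for some numbers $\lambda_t>0$. This holds for any priors when $k$ is constant. It also holds for any cost paths in Yin and Wen's two-prior setting, as long as the lower prior has zero capacity and the higher prior has positive capacity.

\begin{proposition}[Paths under improving aim]\label{prop:paths}
Suppose capacities are proportional. A path $(m_t,h_t)_{t\leq T}$ is generated by improving aim if and only if each pair is attainable at its own state and, with $p_t=P_t(m_t)$,
\begin{equation}
 \frac{h_t-p_tm_t}{\lambda_t}\ \geq\ \frac{h_s-p_tm_s}{\lambda_s}\qquad\text{for all } s<t. \label{eq:paths}
\end{equation}
Every such path is generated by successively finer segmentations.
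\end{proposition}

Condition \eqref{eq:paths} has the form of the profit-maximization test of \citet{varian1984}: sellers as a group could always repeat an earlier pattern of entry. The proposition shows that the model imposes nothing further.

With constant $k$, summing \eqref{eq:paths} over consecutive states gives $\sum_t(p_t-p_{t+1})m_t\leq W$, where $p_{T+1}=0$. Fixed aim has area exactly $W$, whether it is blind or perfect. Improving aim while the hurdle falls cannot increase that area. The self-limiting property of trust arbitrage also survives, and it does not need proportionality.

\begin{corollary}[Self-limiting entry]\label{cor:limit}
Under improving aim, if $h_s=W_s$ at some state, then $m_t\leq m_s$ for all $t>s$.
\end{corollary}

\section{Gradual disclosure}

Suppose a regulator controls sellers' data but cannot withdraw what it has released. Let $m^-(a)$ and $h^-(a)$ be the smallest entry and the smallest loss in \eqref{eq:region}. These are the best it could do if it chose the technology afresh at each state.

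The relevant policy is simple. Set aside the fraction $p$ of markets with the highest priors, sort the rest into lists by prior, and pad each list with a proportional share of the markets set aside. Every list then consists of a fraction $p$ of padding and a fraction $1-p$ of markets with a common prior. We call this \emph{disclosure at level $p$}. To move to a lower level, repeat the operation within each existing list. A \emph{gradual disclosure} is the sequence of finer segmentations obtained from levels $p_1\geq\dots\geq p_T$.

\begin{proposition}[Gradual disclosure]\label{prop:policy}
Take any finite set of priors and any states $a_1<\dots<a_T$ satisfying \eqref{eq:states}. Capacities need not be proportional.
\begin{enumerate}
\item[(i)] Some gradual disclosure yields entry $m^-(a_t)$ at every $t$.
\item[(ii)] If $G$ is convex on its support, some gradual disclosure yields loss $h^-(a_t)$ at every $t$.
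\item[(iii)] No equilibrium has entry below $m^-(a)$ or loss below $h^-(a)$, even if different groups of sellers hold different technologies.
\end{enumerate}
\end{proposition}

The policies in (i) and (ii) may differ. When supply is inelastic, deterring a few sellers can be worth less than letting many of them land where they do no harm.

With two priors, the lower having zero capacity, the entry-minimizing policy names some trusting markets and leaves the rest among the vigilant ones. The named markets fill to capacity and begin checking. The remaining list is just too poor to attract anyone. As AI lowers the hurdle, that list would become profitable, so the regulator removes more trusting markets from it by naming them. At the second state in footnote~\ref{fn:example}, the level is $p\approx0.371$ and 41\% of the trusting markets are named.

\begin{corollary}[Strict gains from disclosure]\label{cor:strict}
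Suppose some markets have zero capacity at $a$. If blind entry is positive, then $m^-(a)$ is strictly below entry under both blind and perfect aim. If there are only two priors, no single technology attains $m^-$ at both $a$ and $a'>a$ when $m^-$ is positive at both.
\end{corollary}

In the original two-prior setting, keeping entry at a positive minimum therefore requires the sellers' aim to keep improving.

\section{Conclusion}

At a given verification cost, aim shifts entry across cost levels without changing its integral. Under improving aim, entry can nevertheless be held at its lower bound, because the disclosures that attain the bound become finer as AI advances. These conclusions rely on perfect verification, a uniform fabrication cost, observed inflows, and entrants who learn their market before fabricating. We have not characterized all paths when capacities are not proportional, or the loss-minimizing sequence when $G$ is not convex. Within these limits, withholding data from deceptive sellers need not be the best way to protect trusting markets.

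\appendix
\section*{Appendix: Proofs}

\paragraph{Derivation of \eqref{eq:rent} and the loss}
Let $\phi\leq1-\pi+e$ be the mass of fabricated claims in a market and $\mu=\pi/(\pi+\phi)$ the posterior. Acceptance pays $\mu u-(1-\mu)d$ and verification pays $\mu u-k$. If $\mu<\tau$, no claim is accepted unchecked, so no one fabricates and $\mu=1$, a contradiction. Hence $\mu\geq\tau$ and acceptance is optimal. It pays at least $\tau u-k>0$ by \eqref{eq:states}, so rejection is never used.

If $\mu>\tau$, no one verifies and all low types fabricate. Thus $\phi=\min\{1-\pi+e,K\}$, where $K=\pi/\tau-\pi$. If $1-\pi+e<K$, then $r=1$. If $1-\pi+e>K$, some low types abstain, so $r=0$, with verification probability $1-f/b$. At equality, any verification probability in $[0,1-f/b]$ is an equilibrium, giving any $r\in[0,1]$. This is \eqref{eq:rent}. Since acceptance is optimal, receivers obtain $\pi u-d\phi$. Entry raises $\phi$ by $\min\{1-\pi+e,K\}-\min\{1-\pi,K\}=\min\{e,w\}$. \hfill$\square$

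\paragraph{Proof of Proposition~\ref{prop:eq}}
Write $e=\sum_Az_A\mathbf1_A$ and $p=P(m)$. Given \eqref{eq:rent}, the entry conditions are equivalent to $m\in[0,m^*]$ and
\begin{equation}
 \E[r\mid A]\leq p\ \text{ for all } A\in\A,\ \text{ with equality if } z_A>0. \label{eq:foc}
\end{equation}

For existence we use a potential, as in \citet{beckmann1956}. Extend $P$ beyond $M$ by its value $P(M)>1$ and maximize
\[
 \E\min\{e,w\}-\int_0^{\E e}P
\]
over $z\geq0$. The objective is finite and concave, and it tends to $-\infty$ as $z$ grows, so a maximizer exists. Lists and priors divide the markets into finitely many cells. The first-order conditions give a function $r\in[0,1]$ that is constant on cells, equals $1$ where $e<w$, equals $0$ where $e>w$, and satisfies \eqref{eq:foc}. If $m>0$, then \eqref{eq:foc} gives $p\leq1$, so $m\leq m^*$. Condition \eqref{eq:rent} can fail only in cells with $\pi<\tau$ and $e=0$. These belong only to unused lists, so resetting $r=0$ there preserves \eqref{eq:foc}.

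Now take any equilibrium. For every inflow $e'$,
\begin{equation}
 \min\{e',w\}\leq re'+(1-r)w,\quad\text{with equality at } e'=e \label{eq:identity}
\end{equation}
by \eqref{eq:rent}. By \eqref{eq:foc}, $\E[(r-p)e']\leq0$ on $C(\A)$, again with equality at $e$. Hence $e$ attains the maximum in \eqref{eq:V} at $p$. It is feasible at every $q$, which gives \eqref{eq:support}.

If two pairs satisfy \eqref{eq:support}, comparing their lines at both hurdles gives $(P(m)-P(m'))(m-m')\leq0$. Since $P$ is strictly increasing, $m=m'$, and then $h=h'$. \hfill$\square$

\medskip
Every technology has $V_\A(0)=W$, because large constant inflows are feasible. It also has $V_\A(1)=0$, because $\min\{e,w\}\leq e$. Better aim weakly raises $V_\A$, so $V_\A\geq V_0$. The following lemma supplies all our constructions.

\begin{lemma}[Ironing]\label{lem:iron}
Let $\A$ be a segmentation.
\begin{enumerate}
\item[(a)] For $0\leq\alpha<\beta\leq1$, there is a refinement that, at every capability state, replaces $D_\A$ on $(\alpha,\beta)$ by its average there and leaves it unchanged elsewhere.
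\item[(b)] Fix a state. If $\ell$ is affine with $\ell(0)\leq W$ and $\ell(1)\leq0$, some refinement has value function $\max\{V_\A,\ell\}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:iron}}
For a list $A$ of mass $|A|$, let $Q_A$ arrange its capacities in decreasing order on $(0,1)$. For a constant inflow $z\geq0$,
\[
 \int_0^1\min\{z,Q_A\}-pz\leq\int_p^1Q_A,
\]
because the integrand is at most $z$ on $(0,p)$ and at most $Q_A$ on $(p,1)$. Equality holds at $z=Q_A(p)$. Problem \eqref{eq:V} separates across the lists of a segmentation, so $D_\A=\sum_A|A|Q_A$.

(a) Order $A$ by decreasing prior. Cut it into top, middle, and bottom parts with fractions $\alpha$, $\beta-\alpha$, and $1-\beta$, splitting ties as needed. Let $\theta_j$ be the share of prior $\pi_j$ in the middle part. For each $\theta_j>0$, form a list $A_j$ from the middle markets with prior $\pi_j$ and a fraction $\theta_j$ of the markets of each prior in the top and bottom parts. Since markets are atomless, these lists can be chosen to partition $A$, and $|A_j|=\theta_j|A|$.

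Capacity is nondecreasing in the prior at every state. Hence $Q_{A_j}=Q_A$ outside $(\alpha,\beta)$, and inside it $Q_{A_j}$ equals the capacity $w^j$ of prior $\pi_j$. Finally, $\sum_j\theta_jw^j$ is the average of $Q_A$ on $(\alpha,\beta)$. Summing over $A$ proves the claim.

(b) The function $V_\A$ is continuous and convex, and it is at least $\ell$ at $0$ and $1$. The set where $\ell>V_\A$ is therefore empty or an interval $(\alpha,\beta)$ with equality at both ends. In the latter case, (a) replaces $V_\A$ on that interval by its chord, which is $\ell$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:curve}}
Necessity follows because $V_\A$ is convex and piecewise linear, with $V_\A(0)=W$, $V_\A(1)=0$, and $V_\A\geq V_0$.

Conversely, let $V(p)=\int_p^1D$. It is the maximum of finitely many affine functions $\ell_i$, each with $\ell_i(0)\leq W$ and $\ell_i(1)\leq0$. Starting from blind aim, apply Lemma~\ref{lem:iron}(b) to each in turn. The resulting value function is $\max\{V_0,V\}=V$.

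If $\A'$ has better aim than $\A$, then $V_{\A'}-V_\A$ is nonnegative, piecewise linear, and zero at both ends. Its first nonzero slope is positive and its last is negative. Its slope is $D_\A-D_{\A'}$, which proves the last claim. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:region}}
The upper bound follows from \eqref{eq:outcomes}. The lower bound follows from $h-P(m)m=V_\A(P(m))\geq V_0(P(m))$.

Conversely, suppose \eqref{eq:region} holds and let $\ell(q)=h-qm$. Then $\ell(0)\leq W$ and $\ell(1)\leq0$, so some segmentation has value function $\max\{V_0,\ell\}$. Since $\ell\geq V_0$ at $P(m)$, condition \eqref{eq:support} holds. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:paths}}
Let $\widehat V_\A$ and $\widehat V_0$ be value functions at $a_1$. Because $C(\A)$ is a cone, the value function at $a_t$ is $\lambda_t\widehat V_\A$. Put $\ell_t(q)=(h_t-qm_t)/\lambda_t$. Under improving aim, \eqref{eq:support} gives, for $s<t$,
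\[
 \ell_s(p_t)\leq\widehat V_{\A_s}(p_t)\leq\widehat V_{\A_t}(p_t)=\ell_t(p_t),
\]
which is \eqref{eq:paths}.

Conversely, \eqref{eq:region} gives $\ell_t(0)\leq W_1$, $\ell_t(1)\leq0$, and $\ell_t(p_t)\geq\widehat V_0(p_t)$. Lemma~\ref{lem:iron}(b) yields successively finer segmentations with
\[
 \widehat V_{\A_t}=\max\{\widehat V_0,\ell_1,\dots,\ell_t\}.
\]
By \eqref{eq:paths}, $\ell_t$ attains this maximum at $p_t$. Hence \eqref{eq:support} holds at every state. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:limit}}
If $h_s=W_s$, then $e_s\geq w_s\geq w_t$ almost everywhere. The inflow $e_s$ is still feasible at $t$. With $p_t=P_t(m_t)>0$,
\[
 W_t-p_tm_s\leq V_{\A_t}(p_t)=h_t-p_tm_t\leq W_t-p_tm_t.
\]
Thus $m_t\leq m_s$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:policy}}
Fix a state and define
\[
 F=\{p\in[P(0),1]:(1-p)S(p)\geq V_0(p)\},\qquad J(p)=V_0(p)+pS(p).
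\]
For $p<1$, the inequality in $F$ reads $S(p)\geq R^-(p)$. Since $S$ is nondecreasing and $R^-$ is nonincreasing, $F$ is an interval $[p^-,1]$. By \eqref{eq:region}, every equilibrium has a hurdle $p\in F$, entry $S(p)$, and loss at least $J(p)$. Let $p^0\in F$ be the hurdle under blind aim and $(m^0,h^0)$ the blind outcome, so $h^0=J(p^0)$.

\emph{Step 1: implementation.} Let $p\in[p^-,p^0]$, and suppose a segmentation has $V=V_0$ on $[0,p]$ and $V$ affine on $[p,1]$. We claim that its outcome is $(S(p),J(p))$. The line $\ell(q)=J(p)-qS(p)$ equals $V$ at $p$. For $q<p$, convexity of $V_0$ and the blind support condition at $p^0\geq p$ give
\[
 V_0(q)-V_0(p)\geq(p-q)m^0\geq(p-q)S(p),
\]
so $\ell(q)\leq V(q)$. On $[p,1]$ both functions are affine, and $\ell(1)\leq0=V(1)$ because $p\in F$. Proposition~\ref{prop:eq} proves the claim.

\emph{Step 2: the minima.} Step 1 gives $m^-=S(p^-)$. For $p>p^0$,
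\[
 J(p)>V_0(p)+pm^0\geq h^0=J(p^0).
\]
The smallest minimizer $p^\circ$ of $J$ on $F$ therefore lies in $[p^-,p^0]$, and Step 1 gives $h^-=J(p^\circ)$.

\emph{Step 3: the levels fall with $a$.} Let primes denote values at $a'>a$. Then $P'(0)\leq P(0)$, $S'\geq S$, and $D_0'\leq D_0$. Hence $F\subseteq F'$, and $p^-$ is nonincreasing in $a$.

Now let $G$ be convex. On $F$,
\[
 J'(p)-J(p)=-\int_p^1(D_0-D_0')+Mp\,[G(x+\delta)-G(x)],
\]
where $x=(b-f)p-c$ and $\delta=(f-f')p+c-c'$. Both $x$ and $\delta$ are nonnegative and nondecreasing in $p$, and $x+\delta\leq\bar\varepsilon$. By convexity, the bracket is nonnegative and nondecreasing. Thus $J'-J$ is nondecreasing on $F$. Any $p>p^\circ$ in $[0,1]$ belongs to $F$ and has $J(p)\geq J(p^\circ)$, so $J'(p)\geq J'(p^\circ)$. Since $p^\circ\in F'$, the smallest minimizer at $a'$ is at most $p^\circ$.

\emph{Step 4: nesting.} Take $p_t=p^-(a_t)$ for (i) and $p_t=p^\circ(a_t)$ for (ii). By Step 3, $p_1\geq\dots\geq p_T$. Starting from blind aim, obtain $\A_t$ by applying Lemma~\ref{lem:iron}(a) to the previous segmentation on $(p_t,1)$, with no change if $p_t=1$. This is the gradual disclosure described in the text. By induction, at every state its $t$th entry curve equals $D_0$ on $(0,p_t)$ and is constant on $(p_t,1)$. Since $V(0)=W$, Step 1 applies at $a_t$. This proves (i) and (ii).

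\emph{Step 5: unequal data.} Take an equilibrium in which sellers hold possibly different technologies, and let $\bar p=\E r$. Every seller can obtain rent $\bar p$ by aiming blindly. Hence $m\geq S(\bar p)$ and $\E[re]\geq\bar pm$. Applying \eqref{eq:identity} to constant inflows gives $V_0(\bar p)\leq\E[(1-r)w]$. Applying it to $e$ then gives
\[
 m\geq h=\E[re]+\E[(1-r)w]\geq\bar pm+V_0(\bar p).
\]
If $\bar p\geq p^-$, then $m\geq S(\bar p)\geq m^-$ and $h\geq J(\bar p)\geq h^-$.

If $\bar p<p^-$, the display gives $m\geq R^-(\bar p)$ and hence $h\geq R^-(\bar p)$. For $q\in(\bar p,p^-)$, we have $R^-(\bar p)\geq R^-(q)\geq S(q)$, because either $q<P(0)$ and $S(q)=0$, or the inequality in $F$ fails. Letting $q\uparrow p^-$ gives $m\geq h\geq m^-$. Finally, $m^-\geq J(p^-)\geq h^-$ because $p^-\in F$. This proves (iii). \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:strict}}
If a hurdle $p>P(0)$ satisfies the inequality in $F$ strictly, continuity gives $p^-<p$ and so $m^-<S(p)$. Under blind aim some entrants land in markets with zero capacity, so $h^0<m^0$. This is the strict inequality at $p^0$.

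Positive blind entry implies $W>0$, so $D_0$ is not constant. If the hurdle $p$ under perfect aim is below $1$, then $S(p)=W>R^-(p)$ and the inequality is again strict. If it equals $1$, then $p^-<1$ because $V_0$ vanishes near $1$. This proves the first claim.

For the second, let $\gamma<1$ be the mass of markets with the higher prior. Write $p=p^-(a)$ and $p'=p^-(a')$. At each state, $m^->0$ implies that the minimal hurdle exceeds $P(0)$, and it is below $1$ because $V_0$ vanishes near $1$. The inequality in $F$ therefore binds, so $m^-=R^-(p^-)>0$ and $p,p'<\gamma$. Since $c$ strictly falls, the inequality at $p$ is strict at $a'$, and so $p'<p$.

At either state, \eqref{eq:region} shows that entry $m^-$ forces $h=m^-$ and $V(p^-)=V_0(p^-)$. Suppose one technology attains both minima. By \eqref{eq:support} at $a'$,
\[
 V(p;a')\geq(1-p)R^-(p';a')>(1-p)R^-(p;a')=V_0(p;a').
\]
The strict inequality holds because $R^-(q)$ is a positive multiple of $(\gamma-q)/(1-q)$ on $(0,\gamma)$. Capacities at the two states are proportional, so $V(p;a)>V_0(p;a)$, a contradiction. \hfill$\square$

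\end{document}
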